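# Learning with Imbalanced Plasticity Rules: A Sharp Threshold and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

A plasticity rule found by gradient descent or by evolution will not have exact entries. How accurate must it be to carry over to new tasks? We answer this for additive output layer rules with the sign pattern of the perceptron. Let $\varepsilon$ be the relative imbalance between potentiation and depression. For Boolean data separated by a zero-sum weight vector, the critical margin is exactly $\gamma=\varepsilon/2$. Above it, training always converges. If the two labels have the same learning rate, the worst-case number of mistakes is
$$\frac{1}{2\gamma^2}\left(1+\exp\frac{\pi\varepsilon}{\sqrt{4\gamma^2-\varepsilon^2}}\right),$$
up to a factor $1-O(\gamma)$ that is uniform in $\varepsilon$. At $\varepsilon=0$ this is Novikoff's bound. Below the critical margin, every rational imbalanced rule is a universal computer: it is undecidable whether a single neuron, cycling through a finite separable data set, ever classifies it correctly. We also locate the threshold for general separators, and show when fixing the number of active inputs removes it.

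## 1 Introduction

The appeal of a plasticity rule is that it can be tuned once and then used on many tasks. Anonymous [2021] meta-learn such rules by gradient descent (GD) and observe that they transfer between data sets. At the output layer, a rule is a $2\times2$ table. They argue that GD finds a table with the signs of the perceptron rule, and their Theorem 3 asserts that the magnitudes can be far off. It says that every table $[-a,a;b,-b]$ with $b\ge a>0$ converges on all data separated by a vector whose entries sum to zero.

We ask *how precisely the table has to be learned, and what training does when the precision is insufficient.*

**Are the signs enough?** They are not. Take $a=1$ and $b=4$, so that a mistake on a positive example adds $4$ to the weight of each active input and subtracts $1$ from the others. Consider the positive examples
$$(+,-,-,-,+,-),\quad(-,+,-,-,-,+),\quad(-,-,+,-,+,-),\quad(-,-,-,+,-,+).$$
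Each has inner product $2$ with the zero-sum vector $(-1,-1,-1,-1,2,2)$. But every update adds $1$ to $w_1+\dots+w_4$, so after $t$ updates from zero the four scores $w\cdot x$ sum to $-2t$. No order of training succeeds. The assertion above therefore needs another hypothesis. (Its proof bounds $\sum_{i:x_i=1}w_i$ by a constant, although this sum can grow with $t$.)

**Summary of Results.** The missing hypothesis is a lower bound on the margin, and we find its exact value for every table with the perceptron's signs (Theorem 1). Above this threshold we determine the worst-case number of mistakes, including the leading constant (Theorem 2). For small fixed imbalance, it grows faster than any inverse power of the distance to the threshold. At every margin below the threshold, training can simulate any computation (Theorem 4). So the ranges of guaranteed convergence and of undecidable convergence meet at one point. Finally, we identify the activity levels at which a cap on the inputs restores convergence for all margins (Theorem 5).

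### 1.1 Related work

**Plasticity Rules.** Novikoff [1962] bounds the mistakes of the exact perceptron by $R^2/\gamma^2$ for examples of norm at most $R$ and margin $\gamma$. On finite nonseparable data its weights stay bounded [Block and Levin, 1970]. Sacramento et al. [2015] study imbalance in excitatory synapses as a source of sparse connectivity. Senn and Fusi [2005] prove convergence for bounded synapses with global inhibition. Our weights are unconstrained, as in Anonymous [2021].

**Inexact Updates.** Nedić and Bertsekas [2010] analyze subgradient methods with deterministic errors. The closest mistake bound we know is that of Cherkaev et al. [2019], who obtain $O((\gamma-\delta)^{-2})$ when each update has quantization error at most $\delta<\gamma$. Proposition 3 improves this for arbitrary errors. Theorem 2 reaches errors up to twice the margin, where no bound based on the size of the error alone is possible.

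**Computation by Learning.** Chatziafratis et al. [2019] show that online GD can encode polynomial-space computations, even for soft-margin SVMs. Using training examples as instructions is an idea we take from them. Andrade et al. [2022] prove that continuous-time replicator dynamics is Turing complete. Our simulation also uses Minsky's [1967] encoding of counters as prime exponents, and it multiplies by following lines of chosen slope, as in the piecewise-constant systems of Asarin et al. [1995]. The difficulty here is to get unbounded memory from a prescribed rule, arbitrarily close to the perceptron, on data with nearly critical margin.

## 2 Output Layer Rules and Their Imbalance

An example is a vector $x\in\{\pm1\}^n$ with a label $y\in\{\pm1\}$. Write $z=yx$. We use the inner product $\langle p,q\rangle=\frac1n\sum_ip_iq_i$, so that examples and the all-ones vector $\mathbf 1$ have norm one.

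**Training.** The weights start at $w=0$. An example is a *mistake* if its *score* $\langle w,z\rangle$ is at most zero. On a mistake, the rule $r$ adds $r(x_i,y)$ to each $w_i$.

**Rules.** Throughout, $r(x_i,y)$ has the sign of $x_iy$. Every such table can be written uniquely as $r(x_i,y)=\alpha_y(yx_i+\varepsilon_y)$ with $\alpha_y>0$ and $|\varepsilon_y|<1$. The update is then
$$w\leftarrow w+\alpha_y(z+\varepsilon_y\mathbf 1).$$
The *imbalance* is $\varepsilon=\max_y|\varepsilon_y|$. For $[-a,a;b,-b]$ with $b\ge a$, the two rates $\alpha_y$ are equal, $\varepsilon=(b-a)/(b+a)$, and $\varepsilon_y=y\varepsilon$.

**Tasks.** For $\gamma>0$ and $c\in[0,1]$, data are *$(\gamma,c)$-separable* if some unit vector $v$ with $|\langle v,\mathbf 1\rangle|\le c$ satisfies $\langle v,z\rangle\ge\gamma$ on all examples. Thus $c=0$ requires a zero-sum separator, and $c=1$ allows any separator. The *critical margin* is
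$$\gamma_*=\frac{\varepsilon(1+c)}2.$$

## 3 Cross-task Generalization above the Critical Margin

Our first theorem identifies the classes of tasks to which a rule transfers. All proofs are in the supplementary material.

**Theorem 1.** *Fix a rule and $c\in[0,1]$.*

*(a) If $\gamma>\gamma_*$, the rule makes finitely many mistakes on every $(\gamma,c)$-separable sequence.*

*(b) If $0<\gamma<\gamma_*$, there is a finite $(\gamma,c)$-separable data set on which no sequence of updates produces a correct classifier. The same holds at $\gamma=\gamma_*>0$ if $\varepsilon$ and $c$ are rational.*

In particular, the only tables with these signs that learn all separable tasks are exact perceptrons, possibly with a different rate for each label.

### 3.1 Counting the mistakes

For $0\le\varepsilon<2\gamma$, define
$$F(\gamma,\varepsilon)=\frac1{2\gamma^2}\left(1+\exp\frac{\pi\varepsilon}{\sqrt{4\gamma^2-\varepsilon^2}}\right).$$

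**Theorem 2.** *Suppose $\alpha_+=\alpha_-$ and $\varepsilon/2<\gamma\le1$. Let $M^*$ be the largest number of mistakes on a $(\gamma,0)$-separable sequence, over all dimensions. For an absolute constant $C$,*
$$(1-C\gamma)\,F(\gamma,\varepsilon)\le M^*\le F(\gamma,\varepsilon).$$
*More generally, if a unit separator has $|\langle v,\mathbf 1\rangle|=c$ and margin $\gamma>\gamma_*$, the number of mistakes is at most $F\big(\sqrt{\gamma(\gamma-\varepsilon c)},\,\varepsilon\sqrt{1-c^2}\big)$.*

Here is the intuition for $c=0$. Let $h$ be the component of $w$ along $v$, and let $\rho$ be the length of the rest. In the worst case, $h$ grows at rate $\gamma$ and $\rho$ changes at rate about $\varepsilon-\gamma H/\rho$, where $H=h-1/(2\gamma)$. A change of time turns this into
$$\dot H=\gamma\rho,\qquad \dot\rho=\varepsilon\rho-\gamma H.$$
This is an oscillator with negative damping, and training must end by the time $\rho$ returns to zero. The system oscillates exactly when $\varepsilon<2\gamma$, and the exponential in $F$ is its amplification over half a period. The proof finds an exact discrete version of this picture.

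For comparison, the following holds when only the size of the error is known.

**Proposition 3.** *Suppose each update is $w\leftarrow w+z+e$, with arbitrary errors $\|e\|\le\delta<\gamma$. On any sequence with $\|z\|\le1$ and margin $\gamma$, the number of mistakes is at most*
$$\frac{\ln\big(2\gamma/(\gamma-\delta)\big)}{\ln\big(1+(\gamma^2-\delta^2)/2\big)}=O\left(\frac1{\gamma(\gamma-\delta)}\ln\frac{2\gamma}{\gamma-\delta}\right).$$

## 4 Undecidability below the Critical Margin

Below $\gamma_*$, some tasks are learned and others are not. No algorithm can tell them apart. By *cyclic training* we mean repeated passes through a finite list of examples in a fixed order.

**Theorem 4.** *Fix a rule with rational entries and $\varepsilon>0$. Fix $c\in[0,1]$ and $0<\gamma<\gamma_*$. From any two-counter machine one can compute a finite $(\gamma,c)$-separable list of Boolean examples on which cyclic training reaches a correct classifier if and only if the machine halts.*

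*Hence convergence on such lists is undecidable, and no computable function of the list bounds the number of mistakes in the runs that converge.*

Imbalance plays two roles in the proof. First, every mistake adds the same drift $\varepsilon\mathbf 1$. A finite automaton stored in the weights can therefore move an unbounded register by choosing how many mistakes to cause.

Second, imbalance can hide a margin. A synapse whose signed input averages $-\varepsilon$ receives no net update, and one whose input averages $0$ contributes nothing to the average score. Padding the data with both kinds makes them separable with margin close to $\gamma_*$, while the computation runs undisturbed.

### 4.1 The effect of a cap

The networks of Anonymous [2021] keep only the $k$ most active hidden units. For Boolean activity, such a cap can remove both failure and undecidability.

**Theorem 5.** *Consider the rule $[-a,a;b,-b]$ with $b\ge a>0$. Fix a rational $f\in(0,1)$, and suppose every example has exactly a fraction $f$ of its entries equal to $+1$.*

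*If $f\le a/(a+b)$ or $f\ge1/2$, the rule makes at most $2/\gamma^2$ mistakes on $(\gamma,0)$-separable data, for every $\gamma>0$. For every other $f$, there is a finite data set with a zero-sum separator that the rule never classifies correctly.*

Thus $f=1/2$ is safe for all these rules. This is the ratio used in the experiments of Anonymous [2021], although their activations are real-valued and the theorem does not apply to them directly.

## 5 Discussion

To transfer to all tasks of margin $\gamma$, a rule must balance potentiation against depression to within $\gamma$, or within $2\gamma$ for zero-sum separators. A system that cannot tune its rule this finely can instead regulate how many neurons fire.

These are worst-case results. Our constructions use very high dimension, and Theorem 4 depends on the order of presentation. Is almost-sure convergence still undecidable when examples are drawn at random? What is the exact mistake bound when the two rates differ? Do multiplicative tables near Winnow have a critical margin too?

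# Supplementary Material

In all constructions we give every example a label $y$ with $|\varepsilon_y|=\varepsilon$, and specify only $z=yx$. Scaling the weights changes no decision, so we take $\alpha_y=1$. Negating $\varepsilon_y$, $v$ and all $z$ negates $w$ and preserves scores and margins. We may therefore assume in these constructions that the update is $w\leftarrow w+z+\varepsilon\mathbf 1$.

## A Imbalanced rules can simulate counter machines

### A.1 Blocks of Boolean examples

Let $\bar z\in[-1,1]^N$ be rational, and choose $L\ge2$ so that every $L(1+\bar z_i)/2$ is an integer. The *block* of $\bar z$ consists of $L$ Boolean vectors $z^1,\dots,z^L$. Their coordinates are the pairs $(i,\pi)$, where $i\le N$ and $\pi$ is a permutation of $\{1,\dots,L\}$, and
$$z^j_{i,\pi}=+1\iff \pi(j)\le L(1+\bar z_i)/2.$$
Call a vector *flat* if it does not depend on $\pi$, and identify flat vectors with $\mathbb R^N$. This preserves the normalized inner product. For flat $p$ and $j\ne j'$,
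$$\langle p,z^j\rangle=\langle p,\bar z\rangle,\qquad \sum_jz^j=L\bar z,\qquad \langle z^j,z^{j'}\rangle=\|\bar z\|^2-\frac{1-\|\bar z\|^2}{L-1}.\tag{1}$$
The first two identities follow by counting. The third follows from symmetry and $\langle z^j,\sum_{j'}z^{j'}\rangle=L\|\bar z\|^2$.

### A.2 From programs to separable data

A *program* consists of an initial state $\xi^0\in\mathbb Z^k$, a drift $d\in\mathbb Z^k$, and a finite list of instructions $u\in\mathbb Z^k$. The list is scanned cyclically, and one scan is an *epoch*. In state $\xi$, instruction $u$ *fires* if $u\cdot\xi\le-2$, and then $\xi\leftarrow\xi+u+d$. The dot denotes the usual, unnormalized product.

**Lemma 6.** *Under the hypotheses of Theorem 4, any program can be effectively converted into a $(\gamma,c)$-separable list on which cyclic training converges if and only if the program fires finitely often.*

*Proof.* We first move the threshold and the initial state to zero. Replace each $u$ by $(u,1,0)$ and $d$ by $(d,-1,1)$. Put $u_*=(\xi^0-d,3,T)$ at the head of the list. Start at zero, and fire whenever the dot product is at most zero.

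The instruction $u_*$ fires and produces $(\xi^0,2,T+1)$. For large $T$ its dot product with the state is now positive, and every other firing increases that product, by $(\xi^0-d)\cdot(u+d)+T>0$. So $u_*$ never fires again. The next-to-last coordinate stays at $2$, and the other instructions behave as in the original program. We reuse $k,u,d$ for the enlarged program.

Choose a rational $\delta>0$ with $\delta\|d\|_\infty\le\varepsilon$ and $\delta\|u\|_\infty\le1$ for all instructions. Choose $K$ and vectors $f_1,\dots,f_k\in\{\pm1\}^K$ such that the entries of $f_i$ sum to $K\delta d_i/\varepsilon$. Choose a rational $\phi\in[1/2,(1+c)/2]$ with $\varepsilon\phi>\gamma$. Let $P\in\{0,-\varepsilon\}^\ell$ have a fraction $\phi$ of nonzero entries, and set
$$\bar z(u)=(\delta u_1f_1,\dots,\delta u_kf_k,P)\in[-1,1]^N,\qquad N=kK+\ell.$$
Since $P_i(P_i+\varepsilon)=0$,
$$\langle\bar z(u)+\varepsilon\mathbf 1,\bar z(u')\rangle=\frac{K\delta^2}N\,(u+d)\cdot u'.\tag{2}$$

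Replace each instruction by the block of $\bar z(u)$, using a common $L$ that does not depend on $\ell$. By (1) and (2), distinct members of one block satisfy
$$\langle z^j+\varepsilon\mathbf 1,z^{j'}\rangle\longrightarrow-\frac{1-\phi\varepsilon^2}{L-1}<0\qquad(\ell\to\infty).$$
Take $\ell$ large enough that all these products are negative.

Suppose $w$ is flat when a block begins, so that all its members have score $\langle w,\bar z(u)\rangle$. If this is positive, none is a mistake. Otherwise the first is a mistake, and each update lowers the scores of the remaining members. All $L$ are then mistakes, and their updates sum to the flat vector $L(\bar z(u)+\varepsilon\mathbf 1)$. By (2) and induction, a block causes updates exactly when its instruction fires.

Finally, let $v$ vanish on the first $kK$ coordinates. On the rest, let it be $-\sqrt{N/\ell}$ where $P_i=-\varepsilon$ and $+\sqrt{N/\ell}$ where $P_i=0$. Then $\|v\|=1$ and $|\langle v,\mathbf 1\rangle|=(2\phi-1)\sqrt{\ell/N}\le c$. By (1), every example has margin $\varepsilon\phi\sqrt{\ell/N}$, which exceeds $\gamma$ for large $\ell$. ∎

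### A.3 From counter machines to programs

A two-counter machine has a finite control and two nonnegative counters, initially zero. It can increment a counter, test it for zero, decrement it if it is nonzero, or halt. Halting is undecidable for these machines [Minsky, 1967].

*Proof of Theorem 4.* By Lemma 6, it suffices to build a program that fires finitely often exactly when a given machine halts.

**Coordinates.** The state has two unbounded coordinates $p=(p_1,p_2)$, two *flags* $t_1,t_2$, and finitely many *places*. Write $e_f$ for the basis vector of a flag or place $f$. The drift is $(-1,2)$ on $p$ and zero elsewhere. At the start of an epoch, both flags are $0$, one place holds a $1$ (the *token*), and all other places hold $0$.

Let $J$ be a large even integer, chosen below. The list begins with two *tests*,
$$J(2,-1)+e_{t_1},\qquad J(-1,0)+e_{t_2},$$
where the pairs act on $p$. Let $S\subseteq\{1,2\}$ be the set of tests that fire in an epoch. The flags record $S$.

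**A controller can choose the number of firings.** Consider any finite automaton that, in state $q$, reads $S$ and selects a next state $q'$ and an even number $m(q,S)\ge2|S|+4$. We implement it so that the epoch has exactly $m(q,S)$ firings. There are two gadgets.

- A *conditional move* is the instruction $e_g-e_f-e_t$. It fires exactly when the token is at $f$ and flag $t$ equals $1$. It moves the token to $g$ and clears the flag.
- A *plain move* is the instruction $e_g-3e_f$ followed by $2e_f$. If the token is at $f$, both fire, place $f$ takes the values $1,-2,0$, and the token ends at $g$. Otherwise neither fires.

Create places $(q,S)$ and $\hat q$ for all $q$ and $S$. In state $q$, the epoch starts with the token at $(q,\emptyset)$. After the tests, list the following in order.

1. For $i=1$ and then $i=2$, the conditional moves $(q,S)\to(q,S\cup\{i\})$ with flag $t_i$, for all $q$ and all $S\subseteq\{1,\dots,i-1\}$.
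2. For each $(q,S)$, a chain of $m(q,S)/2-|S|-1$ plain moves from $(q,S)$ to $\hat q'$, through fresh places and in the order traversed.
3. The plain moves $\hat q\to(q,\emptyset)$ for all $q$.

The tests and part 1 contribute $2|S|$ firings, and parts 2 and 3 contribute $m(q,S)-2|S|$. The epoch ends with clear flags and the token at $(q',\emptyset)$.

The automaton has an absorbing state $\mathsf h$ with $m(\mathsf h,S)=6|S|$. For $(\mathsf h,\emptyset)$ we omit the chain, so the token stays in place and nothing fires.

**Motion in the plane.** Put $U=8+4p_1/J$ and $V=(p_2-2p_1)/J$. The first test fires exactly when $V>0$, and it adds $(8,-5)$ to $(U,V)$. The second fires exactly when $U>8$, and it adds $(-4,2)$. In addition, every firing of any instruction adds the drift $(-4/J,4/J)$.

We start at $(U,V)=(0,4)$, that is, $p=(-2J,0)$. Because $J$ and all $m$ are even, $U$ is a multiple of $8/J$ at the start of each epoch. So if the first test fires, the second fires exactly when $U$ was positive at the start of the epoch. With $\nu=4m/J$, we obtain:

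| Start of epoch | $S$ | Change in $(U,V)$ | Change in $U+V$ |
|---|---|---|---|
| $U>0,\ V>0$ | $\{1,2\}$ | $(4-\nu,\ \nu-3)$ | $1$ |
| $U=0,\ V>0$ | $\{1\}$ | $(8-\nu,\ \nu-5)$ | $3$ |
| $U>8,\ V=0$ | $\{2\}$ | $(-4-\nu,\ 2+\nu)$ | $-2$ |

The controller chooses $\nu$ after seeing $S$. By the last column, it can also keep track of the integer $U+V$ modulo $15$.

**Multiplication.** Let $W\ge4$ be an integer, and let $\beta\ge3$ be a rational with $W'=\beta W$ an integer. Put $\sigma=1/(\beta-1)$. The controller moves from $(0,W)$ to $(0,2W')$ as follows.

1. It uses $\nu=5-3\sigma$ in the first epoch, and then $\nu=3-\sigma$ while both tests fire. The positions are $(j(1+\sigma),W-j\sigma)$ for $j=3,4,\dots$. At the integer $j=(\beta-1)W$ it reaches $(W',0)$, with $W'\ge12$.
2. In the next epoch it sees $S=\{2\}$ and uses $\nu=2$, reaching $(W'-6,4)$. Four epochs with $\nu=3$ lead to $(W'-2,4)$.
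3. It uses $\nu=5$ while both tests fire. Each such epoch adds $(-1,2)$, so it reaches $(0,2W')$.

The following epoch has $S=\{1\}$, which tells the controller that a new multiplication is beginning.

Encode counter values $c_1,c_2$ by $W=2^j3^{c_1}5^{c_2}$, with any $j\ge2$. The residue of $W$ modulo $15$ shows which counters are zero. Each machine step is then one multiplication, with
$$\beta\in\{16,\ 48,\ 80,\ 16/3,\ 16/5\}.$$
If the machine has halted when a multiplication is due to begin, the controller uses $\nu=2$ and enters $\mathsf h$. On pairs $(q,S)$ with $q\neq\mathsf h$ that never arise, let it do the same.

Only finitely many rational values $\nu\ge2$ occur. Choose an even $J>72$ so that all the corresponding $m=\nu J/4$ are even integers. They satisfy $m\ge2|S|+4$.

**Termination.** If the machine never halts, every epoch contains firings. Suppose it halts. Let $n_1,n_2$ count the firings of the two tests since entering $\mathsf h$, and put $\tau=24/J<1/3$. Each test firing now accounts for six firings in total. Hence, with errors bounded independently of time,
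$$U=(8-\tau)n_1-(4+\tau)n_2+O(1),\qquad V=-(5-\tau)n_1+(2+\tau)n_2+O(1).$$
Since $n_2$ increases only when $U>8$, and $n_1$ never decreases, we always have $n_2\le2n_1+O(1)$. Similarly, $n_1$ increases only when $V>0$, so $(5-\tau)n_1\le(2+\tau)n_2+O(1)$. Together these give $(1-3\tau)n_1\le O(1)$. Both counts are bounded, so the program fires finitely often.

For the last assertion, a computable bound on convergent runs would decide halting: train until a pass has no mistakes or the bound is exceeded. ∎

## B Mathematical proofs

### B.1 The threshold

*Proof of Theorem 1.* (a) We may take $c=|\langle v,\mathbf 1\rangle|$ and scale the rule so that $\max_y\alpha_y=1$. Put
$$A=\varepsilon\sqrt{1-c^2},\qquad B=\gamma-\varepsilon c>0,\qquad\Gamma=\sqrt{\gamma B}.$$
Then $4\Gamma^2-A^2=(2\gamma-\varepsilon c)^2-\varepsilon^2>0$.

Let $w_t$ be the weights after $t$ mistakes, and let $\perp$ denote projection orthogonal to $v$. Put $h_t=\langle w_t,v\rangle$ and $\rho_t=\|w_t^\perp\|$. Suppose the next mistake is $z$, with rate $\alpha$ and $z_v=\langle z,v\rangle\ge\gamma$. Then $h_{t+1}\ge h_t+\alpha B$, so $h_t\ge0$ throughout. Also
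$$\|w_t^\perp+\alpha z^\perp\|^2=\rho_t^2+2\alpha\big(\langle w_t,z\rangle-h_tz_v\big)+\alpha^2(1-z_v^2).$$
Since $\langle w_t,z\rangle\le0$ and $\|\varepsilon_y\mathbf 1^\perp\|\le A$,
$$\rho_{t+1}\le\alpha A+\sqrt{\rho_t^2-2\alpha\gamma h_t+\alpha^2(1-\gamma^2)},\tag{3}$$
and the radicand is nonnegative.

Suppose there are infinitely many mistakes, so that $h_t\to\infty$. Fix $\gamma'<\gamma$ with $2\sqrt{\gamma'B}>A$. For large $t$, the radicand in (3) is at most $\rho_t^2-2\alpha\gamma'h_t$. Thus $u_t=\rho_t/h_t$ is positive and $\rho_{t+1}\le\rho_t+\alpha(A-\gamma'/u_t)$. It follows that
$$h_{t+1}(u_{t+1}-u_t)\le\alpha\big(A-\gamma'/u_t-Bu_t\big)\le-\alpha\big(2\sqrt{\gamma'B}-A\big).$$
Since $h_t\le2t$ and the harmonic series diverges, $u_t$ eventually becomes negative. This is a contradiction.

(b) Choose rationals $0<\varepsilon'\le\varepsilon$ and $\phi\in[1/2,(1+c)/2]$ with $\varepsilon'\phi\ge\gamma$. Let $(\bar z_i,v_i)=(-\varepsilon',-1)$ on a fraction $\phi$ of the coordinates and $(0,1)$ on the rest. By (1), the block of $\bar z$ is $(\gamma,c)$-separable and its average score is $\langle w,\bar z\rangle$. This starts at zero, and each update changes it by
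$$\langle\bar z+\varepsilon\mathbf 1,\bar z\rangle=\phi\varepsilon'(\varepsilon'-\varepsilon)\le0.$$
So some example is always a mistake. ∎

### B.2 The mistake bound

Both halves of Theorem 2 use the recursion
$$s_{t+1}=A+\sqrt{s_t^2+1-(2t+1)\Gamma^2},\qquad0\le A<2\Gamma.\tag{4}$$
Define $\omega=\sqrt{\Gamma^2-A^2/4}$, $\lambda=A/2+i\omega$ and $\kappa=A/(2\omega)$. Along a solution, put
$$g_t=s_t-A/2,\qquad X_t=\Gamma^2t-\tfrac12,\qquad\zeta_t=\lambda g_t-X_t.$$
We consider only solutions with $g_t>0$, except that $g_0=0$ is allowed. Then $\zeta_t\neq0$ and $\theta_t=\arg\zeta_t\in[0,\pi)$. The potential is
$$I_t=\ln|\zeta_t|-\kappa\theta_t,$$
whose level sets are logarithmic spirals.

**Lemma 7.** *We have $I_{t+1}\le I_t$ and $X_t\le e^{I_t+\kappa\pi}$. If $g_t\ge2\Gamma$, then also $I_t-I_{t+1}\le3(\Gamma/g_t)^3$.*

*Proof.* Let $G=g_t+g_{t+1}$. Squaring (4) gives $G(g_{t+1}-g_t-A)=-(X_t+X_{t+1})$. Since $\lambda^2=A\lambda-\Gamma^2$, this yields $G(\zeta_{t+1}-\zeta_t)=\lambda(\zeta_t+\zeta_{t+1})$, that is,
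$$\zeta_{t+1}=\zeta_t\,\frac{1+\lambda/G}{1-\lambda/G}.$$
For every $r>0$, the number $(1+r\lambda)/(1-r\lambda)$ lies in the open upper half-plane. So does $\zeta_{t+1}$. The arguments therefore add without wrapping, and
$$\log\zeta_{t+1}-\log\zeta_t=\int_0^{1/G}\frac{2\lambda\,dr}{1-r^2\lambda^2}=\int_0^{1/G}\frac{A(1-r^2\Gamma^2)+2i\omega(1+r^2\Gamma^2)}{|1-r^2\lambda^2|^2}\,dr.$$
Hence
$$I_t-I_{t+1}=\int_0^{1/G}\frac{2Ar^2\Gamma^2}{|1-r^2\lambda^2|^2}\,dr\ge0.$$
If $g_t\ge2\Gamma$, the denominator is at least $9/16$, which gives the stated upper bound.

Finally,
$$X_t=\kappa\operatorname{Im}\zeta_t-\operatorname{Re}\zeta_t=e^{I_t}e^{\kappa\theta_t}(\kappa\sin\theta_t-\cos\theta_t).$$
The function $e^{\kappa\theta}(\kappa\sin\theta-\cos\theta)$ has derivative $(1+\kappa^2)e^{\kappa\theta}\sin\theta$, so its maximum on $[0,\pi]$ is $e^{\kappa\pi}$. ∎

*Proof of Theorem 2.* **Upper bound.** Use $A,B,\Gamma$ from B.1, now with $\alpha=1$, and suppose $M$ mistakes occur. Since $h_t\ge Bt$, we have $2\gamma h_t+\gamma^2\ge(2t+1)\Gamma^2$. Start (4) at $s_0=A/2$. By (3) and induction, $s_t$ is defined and $\rho_t\le s_t$ for $t\le M$.

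If $A=0$, then $0\le s_M^2=M-\Gamma^2M^2$, so $M\le F(\Gamma,0)$. If $A>0$, then $g_t>0$ for $t\ge1$ and $I_0=\ln\frac12$. Lemma 7 gives $\Gamma^2M-\frac12\le\frac12e^{\kappa\pi}$, which is $M\le F(\Gamma,A)$.

**A long solution of the recursion.** For the lower bound, take $\Gamma=\gamma$ and $A=\varepsilon$. By enlarging $C$, we may assume that $\gamma$ is below a small absolute constant. All implied constants below are absolute.

Put $D_t=(2t+1)\gamma^2-1$ and start (4) at $s_2=\frac12+2\varepsilon$. Continue while
$$s_t\ge\tfrac12\quad\text{and}\quad s_t>2D_t,$$
and let $M$ be the first index at which this fails. For $t<M$ the radicand $s_t^2-D_t$ is positive, so $g_t>0$ for all $t\le M$. Lemma 7 bounds $X_t$, so $M$ is finite.

For $t<M$ we have $g_t\ge s_t/2\ge\max\{1/4,\,2\gamma^2t-1\}$. Splitting the sum at $t=\gamma^{-2}$ gives
$$I_2-I_M\le\sum_{t=2}^{M-1}3(\gamma/g_t)^3=O(\gamma).$$
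Also $|\zeta_2|=\frac12+O(\gamma)$ and $\theta_2=O(\omega)$, while $\kappa\omega=\varepsilon/2<\gamma$. Therefore
$$|\zeta_M|e^{-\kappa\theta_M}\ge\tfrac12-O(\gamma).\tag{5}$$

The sequence $s_t$ increases while $D_t<0$, so $D_M\ge0$ and $X_M\ge-\gamma^2/2$. The stopping condition gives $g_M=O(1+|X_M|)$. Now $\zeta_M=\lambda g_M-X_M$ with $|\lambda|=\gamma$, so (5) forces $X_M\ge1/3$. Hence $g_M/X_M=O(1)$, and
$$|\zeta_M|=(1+O(\gamma))X_M,\qquad\theta_M=\pi-O(\omega).$$
Substituting in (5) gives $X_M\ge(\frac12-O(\gamma))e^{\kappa\pi}$. Thus $M\ge(1-O(\gamma))F(\gamma,\varepsilon)$.

**Realizing the solution by Boolean examples.** We first let the coordinates form a probability space, with $\langle p,q\rangle=\mathbb E[pq]$. Let $v$ be a uniform sign, and let $U_1,U_2$ be uniform on $[0,1)$, all independent. Define
$$R(q)=\lfloor q+U_1+U_2-\tfrac12\rfloor.$$
This is rounding with triangular dither [Wannamaker et al., 2000]. For $|q|\le\frac12$, it equals $\pm1$ with probability $(\frac12\pm q)^2/2$ and is $0$ otherwise. Since $R(q+1)=R(q)+1$, it has mean $q$ and variance $1/4$ for every $q$.

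For $2\le t\le M$, set
$$p_t=t+2R\left(\frac{s_t-\varepsilon t+v\gamma t-t}2\right).$$
Given $v$, this has mean $s_t-\varepsilon t+v\gamma t$ and variance $1$.

For $2\le t<M$, put $z_t=p_{t+1}-p_t$ and $a_t=\sqrt{s_t^2-D_t}-s_t$. If $D_t\le0$, then $0\le a_t\le(\sqrt5-1)/2$. Otherwise $|a_t|\le D_t/s_t<1/2$. From $t$ to $t+1$, the argument of $R$ changes by $(a_t+v\gamma-1)/2\in(-1,0)$. Hence $z_t\in\{\pm1\}$, and $\langle v,z_t\rangle=\gamma$.

Since $p_2=2R(\frac14+v\gamma)\in\{-2,0,2\}$, we can write $p_2=z_0+z_1$ with signs $z_0,z_1$, using a fair coin when $p_2=0$. Both have margin $\gamma$.

Present $z_0,\dots,z_{M-1}$ in order. The first score is zero. From $\|p_2\|^2=\frac54+4\gamma^2$, the second is
$$\langle z_0+\varepsilon\mathbf 1,z_1\rangle=-\tfrac38+2\gamma^2+\tfrac\varepsilon4<0.$$
For $t\ge2$, induction gives $w_t=p_t+\varepsilon t\mathbf 1$ and
$$2\langle w_t,z_t\rangle=\|w_t+z_t\|^2-\|w_t\|^2-1=(s_{t+1}-\varepsilon)^2-s_t^2+D_t=0.$$
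So all $M$ examples are mistakes.

It remains to pass to finitely many coordinates. Keeping $M$ fixed, subtract a small $\eta>0$ from each radicand in (4). By continuity the $z_t$ remain Boolean, and now every score after the first is strictly negative. Next, with a sufficiently small probability independent of everything else, replace all $z_t$ by $v$. The scores stay negative and the margins become strictly larger than $\gamma$.

These finitely many strict inequalities survive a close rational approximation of the law of $(v,z_0,\dots,z_{M-1})$ that keeps $v$ unbiased. A rational law is the law of a uniformly chosen coordinate of finite vectors. These vectors form the required sequence. ∎

### B.3 Arbitrary errors and capped inputs

*Proof of Proposition 3.* We track the distance to a multiple of the separator, following Ridgway's proof for the exact perceptron (see Bauschke and Tung [2026]). Let $\eta=\gamma-\delta$, $g=(\gamma+\delta)/2$ and $d_t=\|w_t-v/\eta\|$. On a mistake,
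$$\|w_t+z-v/\eta\|^2\le d_t^2+1-2\gamma/\eta=d_t^2-2g/\eta.$$
Thus $d_t>0$, and the inequality $1/x\ge2-x$ gives
$$d_{t+1}\le d_t-\frac g{\eta d_t}+\delta\le d_t-g(2-\eta d_t)+\delta.$$
The quantity $f_t=1/\eta-d_t$ therefore satisfies $f_0=0$ and $f_{t+1}\ge(1+g\eta)f_t+\eta/2$. After $M$ mistakes,
$$\frac{(1+g\eta)^M-1}{2g}\le f_M\le\frac1\eta.$$
Hence $(1+g\eta)^M\le2\gamma/\eta$, and $g\eta=(\gamma^2-\delta^2)/2$. ∎

*Proof of Theorem 5.* Scale the rule so that its update is $y(x+\varepsilon\mathbf 1)$. Put $\mu=2f-1$ and write $x=\mu\mathbf 1+x^\circ$ with $x^\circ\perp\mathbf 1$. For any two examples,
$$\langle x+\varepsilon\mathbf 1,x'\rangle=\langle x^\circ,x'^\circ\rangle+\mu(\mu+\varepsilon).$$
The condition that $f\le a/(a+b)$ or $f\ge1/2$ is exactly $\mu(\mu+\varepsilon)\ge0$. When it holds, the rule makes the same mistakes as the exact perceptron on the vectors
$$\tilde x=x^\circ+\sqrt{\mu(\mu+\varepsilon)}\,\mathbf 1.$$
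These have squared norm $1+\mu\varepsilon\le2$, and a zero-sum separator has the same margin on them as before. Novikoff's bound gives at most $2/\gamma^2$ mistakes.

Otherwise, choose a rational $\gamma>0$ with $\gamma^2+\mu(\mu+\varepsilon)\le0$ and $|\mu|+\gamma\le1$. Take the block of $\bar z=(\mu+\gamma,\mu-\gamma)$, with positive labels. By (1), every example has activity $f$ and has margin $\gamma$ with respect to $v=(1,-1)$. The average score starts at zero, and each update changes it by $\gamma^2+\mu(\mu+\varepsilon)\le0$. So some example is always a mistake. ∎
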